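# SHARP BOUNDS ON THE NUMBER OF BLACK-BOX HELMHOLTZ SOLVES IN PDE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block preconditioners reduce a Helmholtz optimal control problem to a sequence of Helmholtz solves. This paper determines how long that sequence must be when control and observation act on different subregions. We consider all methods, including adaptive and randomized ones, that reach the Helmholtz matrix only through products and through solves with arbitrary matrix shifts. The Helmholtz matrix ranges over the complex symmetric, passive matrices with stability constant $1/s$. For a regularization parameter $\beta$, let $\tau=1/(s\sqrt\beta)\ge1$. Let $\Lambda$ be $1$, $\sqrt\tau$ or $\tau$ according as the two regions are equal, strictly nested or not nested. We construct a block diagonal preconditioner with which MINRES reaches accuracy $\varepsilon$ after $O(\Lambda\ln(1/\varepsilon))$ solves. For unequal regions we prove a matching worst-case lower bound, provided that $\tau$ is large, $\varepsilon\le\tau^{-2}$ and the mesh is fine enough. At high wavenumbers, and under explicit geometric conditions, the lower bound persists when the operator is known to be a damped constant-coefficient Helmholtz operator plus a weak nonlocal scatterer. The lower bounds do not cover methods that read the matrix entries.

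## 1. Introduction and Motivation.

This paper asks how many forward solves it takes to solve an optimal control problem for the Helmholtz equation. Good Helmholtz solvers are hard to build, so optimization codes are designed to reuse them. After discretization, the task is to solve the Karush-Kuhn-Tucker (KKT) system

$$
\mathcal A\begin{pmatrix}\mathbf u\\ \mathbf z\\ \boldsymbol\lambda\end{pmatrix}=\begin{pmatrix}\mathbf w\\0\\0\end{pmatrix},\qquad
\mathcal A=\begin{pmatrix}\mathbf C&0&\mathbf K^*\\0&\beta\mathbf R&\mathbf L^*\\ \mathbf K&\mathbf L&0\end{pmatrix},\tag{1.1}
$$

given a solver for the Helmholtz matrix $\mathbf K$ and for its shifts. The control acts on a region $\Omega_z$, and the state is observed on a region $\Omega_w$. Let $1/s$ bound the $L^2$ norm of the discrete solution operator, and put $\tau=1/(s\sqrt\beta)$. In common configurations $s$ is proportional to the wavenumber. Three cases arise, and we attach a number $\Lambda$ to each.

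- *Equal case*: $\Omega_z=\Omega_w$, and $\Lambda=1$.
- *Nested case*: one region strictly contains the other, and $\Lambda=\sqrt\tau$.
- *Non-nested case*: neither region contains the other, and $\Lambda=\tau$.

Our starting point is the work of Kouri, Ridzal and Tuminaro [12]. They analyze a preconditioner that is insensitive to $\beta$ when both regions are the whole domain. For arbitrary regions they analyze a second one, whose Schur complement condition number is $O(\tau^2)$. This leaves open whether a better shift, or a better use of the Helmholtz solver, could remove the dependence on $\beta$.

We answer this question for methods that treat $\mathbf K$ as a black box. First, we give a preconditioner that needs $O(\Lambda\ln(1/\varepsilon))$ solves for every pair of regions and every stable, passive, complex symmetric $\mathbf K$. In the nested case it lowers the growth of the bound from $\beta^{-1/2}$ to $\beta^{-1/4}$. Second, we prove that for unequal regions no black-box method does better in the worst case, for large $\tau$, $\varepsilon\le\tau^{-2}$ and fine meshes. In particular, the general preconditioner of [12] is optimal in the non-nested case. Third, we show that at high wavenumbers, under geometric conditions, hard instances already occur among weak nonlocal perturbations of a damped constant-coefficient Helmholtz operator.

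The block diagonal form that we use follows [17]. Approximating the Schur complement by a product of shifted operators is the idea of [15, 16]. The perturbation of a singular $\mathbf C$ comes from [15], and the imaginary shift from [5]. Our upper bound combines these devices, and its equal case is a simple variant of their results. Robust preconditioners for limited observation and unrestricted control are given in [1, 13]. They invert operators of higher order than the state operator, and so lie outside our model. For fixed elliptic problems, local control with boundary observation is treated in [7], and a mild dependence on $\beta$ is derived from exponential spectral decay in [14].

The closest lower bounds concern randomized algorithms that use matrix-vector products [2, 4, 6, 19]. For linear systems, the sharp order in that model is established in [6, 19]. Those results do not apply here, because a single solve disposes of their hard instances. We borrow from [2, 20] the strategy of tracking the unexplored block of a random matrix. Once solves are allowed, that block is no longer independent of the answers. We show that its law is a Gaussian law reweighted by a polynomial of low degree in each row and column, and that this is enough.

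Sections 2 and 3 fix the setting and state the main theorems. Section 4 treats the preconditioner. Section 5 proves a lower bound for a random least-squares problem, and Section 6 embeds that problem in optimal control.

## 2. Notation.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $\Omega_z,\Omega_w\subseteq\Omega$ be open and nonempty. We write $\imath=\sqrt{-1}$. The $L^2(E)$ norm is $\|\cdot\|_E$, and we also apply it to coefficient vectors of finite element functions. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The positive constants $c$ and $C$ may change from line to line. They are absolute unless we say otherwise.

We use two facts about a standard complex Gaussian vector $g$. The Hanson-Wright inequality [18], applied to real and imaginary parts, shows that for every matrix $V$ and every $\vartheta\ge1$,

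$$
|g^*Vg-\operatorname{tr}V|+|g^\top Vg|\le C\big(\sqrt\vartheta\,\|V\|_F+\vartheta\|V\|\big)\tag{2.1}
$$

with probability at least $1-Ce^{-\vartheta}$. Hypercontractivity [11, Ch. 5] gives, for every polynomial $p$ of degree at most $k$,

$$
\mathbb E|p(g)|^4\le 9^k\big(\mathbb E|p(g)|^2\big)^2.\tag{2.2}
$$

## 3. Optimal Control with a Black-Box Helmholtz Solver.

### 3.1. Discretization.

Let $U_m\subset H^1(\Omega)$ have the real basis $\varphi_1,\dots,\varphi_m$. Denote by $\mathbf M_E$ its mass matrix over a set $E$, and put $\mathbf M=\mathbf M_\Omega$. The controls are the restrictions to $\Omega_z$ of functions in $U_m$, and $\mathbf R$ is their mass matrix. For $w\in L^2(\Omega_w)$ we consider

$$
\min_{\mathbf u,\mathbf z}\ \tfrac12\|u-w\|_{\Omega_w}^2+\tfrac\beta2\|z\|_{\Omega_z}^2\quad\text{subject to}\quad\mathbf K\mathbf u+\mathbf L\mathbf z=0,\tag{3.1}
$$

where $(\mathbf L\mathbf z)_i=-\int_{\Omega_z}z\varphi_i$. Its KKT system is (1.1), with $\mathbf w_i=\int_{\Omega_w}w\varphi_i$ and $\mathbf C=\mathbf M_{\Omega_w}$. Our choice of controls gives $\mathbf L\mathbf R^{-1}\mathbf L^*=\mathbf M_{\Omega_z}$.

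**Definition 3.1** (Admissible Operators). *For $s>0$, the class $\mathcal K(s)$ consists of the invertible matrices $\mathbf K=\mathbf A-\imath\mathbf B$ such that $\mathbf A$ and $\mathbf B$ are real symmetric, $\mathbf B\succeq0$ (passivity), and $\|\mathbf M^{1/2}\mathbf K^{-1}\mathbf M^{1/2}\|\le1/s$ (stability).*

Galerkin matrices of $-\Delta-\kappa^2-\imath\gamma\kappa$ with $\gamma\ge0$ and Dirichlet, Neumann or impedance conditions have this structure. Stability holds whenever $\mathbf B\succeq s\mathbf M$. Without damping, it is the discrete stability assumption of [12] for sources in $L^2(\Omega)$. Throughout, we set

$$
t=\beta^{-1/2},\qquad \tau=t/s,\qquad \Lambda=\sqrt{\tau_z\tau_w}.
$$

Here $\tau_z=1$ if $\Omega_z\subseteq\Omega_w$, and $\tau_z=\tau$ otherwise. Likewise $\tau_w=1$ if $\Omega_w\subseteq\Omega_z$, and $\tau_w=\tau$ otherwise.

### 3.2. Cost Model.

**Definition 3.2** (Calls and Methods). *In one* call, *a method chooses any matrices $\mathbf D_1,\mathbf D_2\in\mathbb C^{m\times m}$ and any vector $\mathbf f$. It receives*

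$$
\mathbf x=(\mathbf D_1\mathbf K+\mathbf D_2)^{-1}\mathbf f\quad\text{and}\quad\mathbf K\mathbf x,
$$

*or is told that the matrix is singular. The method knows all data except $\mathbf K$. Its calls and its output are arbitrary measurable functions of these data, the earlier answers and a random seed.*

A product with $\mathbf K$ is one call. So is a solve with $\mathbf K+\mathbf D$, for any matrix $\mathbf D$ of any sign, size or sparsity. A subdomain solve or a Galerkin coarse solve is also one call. Since $\mathbf K^*=\overline{\mathbf K}$, the adjoint operations are obtained by conjugation. All other arithmetic is exact and free.

An output $(\hat{\mathbf u},\hat{\mathbf z})$ is *$\varepsilon$-accurate* if

$$
\|\hat{\mathbf u}-\mathbf u\|_{\Omega_w}^2+\beta\|\hat{\mathbf z}-\mathbf z\|_{\Omega_z}^2\le\varepsilon^2\|w\|_{\Omega_w}^2,\tag{3.2}
$$

where $(\mathbf u,\mathbf z)$ solves (3.1). For a class $\mathcal K$, let $\mathcal N(\mathcal K,\varepsilon)$ be the least $q$ such that some method with at most $q$ calls is $\varepsilon$-accurate with probability at least $1/2$, for each $\mathbf K\in\mathcal K$ and each $w$.

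### 3.3. Main Results.

Let $E_z=\Omega_z\setminus\Omega_w$ if this set is nonempty, and $E_z=\Omega_z$ otherwise. Define $E_w$ in the same way with the regions exchanged.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following properties.*

*(i) If $\tau\ge1$ and $0<\varepsilon\le1/2$, then $\mathcal N(\mathcal K(s),\varepsilon)\le C\Lambda\ln(1/\varepsilon)$. MINRES with the preconditioner (4.1) achieves this bound.*

*(ii) Suppose that $\Omega_z\ne\Omega_w$, $\tau\ge C$ and $0<\varepsilon\le\tau^{-2}$. If each of $E_z$ and $E_w$ contains the supports of at least $C(\Lambda\ln(1/\varepsilon))^4$ basis functions, then*

$$
\mathcal N(\mathcal K(s),\varepsilon)\ge c\Lambda\ln(1/\varepsilon).
$$

The class $\mathcal K(s)$ is large, so we also consider a much smaller one. Let $\mathbf K_\kappa$ be the Galerkin matrix of

$$
-\Delta u-(\kappa^2+\imath\kappa)u=f\ \text{ in }\Omega,\qquad\partial_\nu u-\imath\kappa u=0\ \text{ on }\partial\Omega,\tag{3.3}
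$$

with constant $\kappa$. This is the damped/radiating configuration of [12]. We take $U_m$ from a family of spaces whose best approximation error tends to zero for every function in $H^1(\Omega)$. For an open set $\Omega_0\subseteq\Omega$, define

$$
\mathcal K_\kappa=\Big\{\mathbf K_\kappa+\tfrac\kappa2\,\mathbf M_{\Omega_0}^{1/2}\mathbf J\,\mathbf M_{\Omega_0}^{1/2}:\ \mathbf J=\mathbf J^\top\in\mathbb C^{m\times m},\ \|\mathbf J\|\le1\Big\}\subset\mathcal K(\kappa/2).
$$

The unknown term represents a reciprocal, nonlocally reacting scatterer in $\Omega_0$. Its size relative to the term $\kappa^2\mathbf M$ is at most $1/(2\kappa)$.

**Definition 3.4** (Tubes). *A* tube from $E$ past $E'$ *is a set $(0,\ell)\times\omega\subset\Omega$, in some Cartesian coordinates and with $\omega\subset\mathbb R^{d-1}$ an open ball, such that for some $0<\ell_1\le\ell_2<\ell_3\le\ell$,*

$$
(0,\ell_1)\times\omega\subset E,\qquad(\ell_2,\ell_3)\times\omega\subset\Omega_0,\qquad\{\ell\}\times\omega\subset\partial\Omega.
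$$

*If $E\not\subseteq E'$, the tube must not meet $E'$. If $E\subseteq E'$, its part $(\ell_1,\ell)\times\omega$ must not meet $E'$.*

**Theorem 3.5.** *Let $\Omega_z\ne\Omega_w$ and $s=\kappa/2$. There are constants $c,C>0$, depending only on $\Omega,\Omega_z,\Omega_w,\Omega_0$, with the following property. Suppose that $\tau\ge C$, that $0<\varepsilon\le\tau^{-2}$, and that one of the following holds:*

*(a) $\Omega_0$ meets both $\Omega_z\setminus\overline{\Omega_w}$ and $\Omega_w\setminus\overline{\Omega_z}$, and $\kappa^{d-1}\ge C(\tau\ln(1/\varepsilon))^4$;*

*(b) there are tubes from $\Omega_z$ past $\Omega_w$ and from $\Omega_w$ past $\Omega_z$, and $\kappa\ge C(\tau\ln(1/\varepsilon))^9$.*

*Then, on all meshes that are sufficiently fine for the given $\kappa,\beta,\varepsilon$,*

$$
c\Lambda\ln(1/\varepsilon)\le\mathcal N(\mathcal K_\kappa,\varepsilon)\le C\Lambda\ln(1/\varepsilon).
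$$

**Remark 3.6** (Examples). With $\Omega_0=\Omega$, the geometric condition in (a) holds for any two disjoint regions, including the annulus and disc of [12]. In (b), the scatterer may be small and far from both regions. For instance, let $\Omega=(-5,5)^2$, let $\Omega_0$ be a small disc around the origin, and let $\Omega_w$ be the unit square centered at $(0,-3)$. If $\Omega_z$ is the unit square centered at $(-3,0)$, then $\Lambda=\tau$. If $\Omega_z$ is the union of both squares, then $\Lambda=\sqrt\tau$. In both examples the tubes run along the coordinate axes.

**Remark 3.7** (Scope). The lower bounds are worst-case statements over classes that contain nonlocal operators. Some such feature is needed in this model, because a matrix with a fixed local stencil can be recovered from a bounded number of products. We make no claim about the cost of solving (1.1) for one sparse Helmholtz matrix with known entries. The exponents $4$ and $9$ have not been optimized.

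## 4. A KKT Preconditioner.

Let $\mathbf K\in\mathcal K(s)$ and $\tau\ge1$. We use

$$
\mathcal P=\begin{pmatrix}\mathbf C_\alpha&0&0\\0&\beta\mathbf R&0\\0&0&\mathbf Q\mathbf C_\alpha^{-1}\mathbf Q^*\end{pmatrix},\qquad
\begin{aligned}\mathbf C_\alpha&=\mathbf C+\alpha\mathbf M,\quad\alpha=\tau^{-2},\\ \mathbf Q&=\mathbf K-\imath\mathbf D,\\ \mathbf D&=t\,\mathbf M_{\Omega_z\cap\Omega_w}+s\,\mathbf M_{\Omega_z\cup\Omega_w}.\end{aligned}\tag{4.1}
$$

Thus $\mathbf Q$ adds strong absorption on the intersection of the regions and weak absorption on their union. We first compare $\widehat{\mathbf S}=\mathbf Q\mathbf C_\alpha^{-1}\mathbf Q^*$ with the Schur complement $\mathbf S=\mathbf K\mathbf C_\alpha^{-1}\mathbf K^*+t^2\mathbf M_{\Omega_z}$.

**Proposition 4.1.** *We have $\frac18\widehat{\mathbf S}\preceq\mathbf S\preceq144\Lambda^2\,\widehat{\mathbf S}$. In particular, $\mathbf Q$ is invertible.*

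*Proof.* Write $\|\mathbf f\|_*=\|\mathbf C_\alpha^{-1/2}\mathbf f\|$. Fix $\mathbf p\in\mathbb C^m$ and put $\phi=\|\mathbf Q^*\mathbf p\|_*$. Then

$$
\mathbf p^*\widehat{\mathbf S}\mathbf p=\phi^2,\qquad\mathbf p^*\mathbf S\mathbf p=\|\mathbf K^*\mathbf p\|_*^2+t^2\|\mathbf p\|_{\Omega_z}^2.
$$

By duality, $\|\mathbf M_E\mathbf p\|_*\le\tau\|\mathbf p\|_E$ for every $E$, and the factor $\tau$ can be dropped if $E\subseteq\Omega_w$. Splitting the union into $\Omega_w$ and $\Omega_z\setminus\Omega_w$ gives

$$
\|\mathbf D\mathbf p\|_*\le\sqrt2\,t\|\mathbf p\|_{\Omega_z}+s\|\mathbf p\|_{\Omega_w}.\tag{4.2}
$$

Stability and $\mathbf C_\alpha\preceq2\mathbf M$ give

$$
s\|\mathbf p\|_\Omega\le\|\mathbf M^{-1/2}\mathbf K^*\mathbf p\|\le\sqrt2\,\|\mathbf K^*\mathbf p\|_*.\tag{4.3}
$$

Hence $\phi\le(1+\sqrt2)\|\mathbf K^*\mathbf p\|_*+\sqrt2\,t\|\mathbf p\|_{\Omega_z}$, and the Cauchy-Schwarz inequality yields $\widehat{\mathbf S}\preceq8\mathbf S$.

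For the other bound, put $y=(t\,\mathbf p^*\mathbf D\mathbf p)^{1/2}$. The definition of $\mathbf D$ shows that

$$
t\|\mathbf p\|_{\Omega_z}\le\sqrt{\tau_z}\,y,\qquad t\|\mathbf p\|_{\Omega_w}\le\sqrt{\tau_w}\,y,\qquad s\|\mathbf p\|_{\Omega_w}\le y/\sqrt\tau.\tag{4.4}
$$

Since $\mathbf D\preceq2t\mathbf M$, we have $\|\mathbf M^{-1/2}\mathbf D\mathbf p\|\le\sqrt2\,y$. The first inequality in (4.3) then gives $s\|\mathbf p\|_\Omega\le\sqrt2(\phi+y)$. By passivity,

$$
y^2\le t\operatorname{Im}(\mathbf p^*\mathbf Q^*\mathbf p)\le\phi\big(t\|\mathbf p\|_{\Omega_w}+s\|\mathbf p\|_\Omega\big)\le\phi\big((\sqrt{\tau_w}+\sqrt2)y+\sqrt2\,\phi\big).
$$

This forces $y\le4\sqrt{\tau_w}\,\phi$. By (4.4), $t\|\mathbf p\|_{\Omega_z}\le4\Lambda\phi$ and $s\|\mathbf p\|_{\Omega_w}\le4\phi$. Now (4.2) gives $\|\mathbf K^*\mathbf p\|_*\le11\Lambda\phi$, so $\mathbf p^*\mathbf S\mathbf p\le137\Lambda^2\phi^2$. □

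The next result concerns the unperturbed matrix $\mathcal A$, whose block $\mathbf C$ may be singular.

**Proposition 4.2.** *Every eigenvalue $\mu$ of $\mathcal P^{-1}\mathcal A$ satisfies $1/32\le|\mu|\le13\Lambda$.*

*Proof.* We follow Brezzi's argument [3]. Group the state and the control, and write

$$
\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}=\begin{pmatrix}A_1&A_2^*\\A_2&0\end{pmatrix}.
$$

Here $0\preceq A_1\preceq I$, and the eigenvalues of $A_2A_2^*$ lie in $[1/8,144\Lambda^2]$. This proves the upper bound.

If $\mathbf K\mathbf u+\mathbf L\mathbf z=0$, stability gives $\alpha\|\mathbf u\|_\Omega^2\le\beta\|\mathbf z\|_{\Omega_z}^2$. Hence $x^*A_1x\ge\frac12\|x\|^2$ on $\ker A_2$. Suppose that $A_1x+A_2^*v=f$ and $A_2x=g$, with $\|(f,g)\|=1$. Split $x=x_0+x_1$, where $x_0\in\ker A_2$ and $x_1\perp\ker A_2$. Then $\|x_1\|\le3$. Testing the first equation with $x_0$ gives $\|x_0\|\le2(1+\|x_1\|)\le8$. Thus $\|x\|\le9$ and $\|v\|\le3(1+\|x\|)\le30$, so $\|(x,v)\|\le32$. □

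*Proof of Theorem 3.3(i).* By Proposition 4.2 and the Chebyshev bound for two symmetric intervals [9, Ch. 3], $2k$ MINRES steps multiply the $\mathcal P^{-1}$-norm of the residual by at most $2e^{-k/(208\Lambda)}$. With a zero initial guess, this norm starts at $\|\mathbf w\|_*\le\|w\|_{\Omega_w}$. The $\mathcal P$-norm of the error is at most $32$ times the residual norm, and its square dominates the left side of (3.2). Each step takes four calls: products with $\mathbf K$ and $\mathbf K^*$, and solves with $\mathbf Q$ and $\mathbf Q^*$. □

**Remark 4.3** (The Unshifted Preconditioner). The general preconditioner of [12] takes $\mathbf Q=\mathbf K$. For $0<\alpha\le\tau^{-2}$, (4.3) gives $\widehat{\mathbf S}\preceq\mathbf S\preceq(1+2\tau^2)\widehat{\mathbf S}$. The two preceding proofs then bound its cost by $O(\tau\ln(1/\varepsilon))$ calls. Under the hypotheses of Theorem 3.3(ii) or 3.5, this is optimal for non-nested regions.

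## 5. A Lower Bound for Regularized Least Squares.

The answer to a call depends holomorphically on $\mathbf K$, whereas (1.1) involves both $\mathbf K$ and $\overline{\mathbf K}$. We first exploit this difference in a model problem.

Let $G\in\mathbb C^{r\times r}$ have independent centered, circularly symmetric complex Gaussian entries of variance $1/r$. Put $\Sigma(G)=\operatorname{diag}(G,G^\top)$. A *query* consists of a vector $f$ and matrices $N_0,N_1,N_2$ of any sizes for which

$$
N(G)=N_0+N_1\Sigma(G)N_2
$$

is square. If $N(G)$ is invertible, the answer is $x=N(G)^{-1}f$ together with $\sigma=\Sigma(G)N_2x$. We write $N_2x=(\xi,\zeta)$, so that $\sigma=(G\xi,G^\top\zeta)$. If $N(G)$ is singular, this is reported and we set $\xi=\zeta=0$. The goal is to approximate

$$
\psi=(H-\imath\eta)^{-1}e,\qquad H=\begin{pmatrix}0&G\\G^*&0\end{pmatrix},\qquad e=\begin{pmatrix}e_1\\0\end{pmatrix}.
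$$

The second block of $\psi$ is the minimizer of $\|Gv-e_1\|^2+\eta^2\|v\|^2$.

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1/100$, let $q\ge1$ be an integer, and let $r\ge C_0(q+1/\eta)^4$. The output $\hat\psi$ of any randomized algorithm that makes fewer than $q$ queries satisfies*

$$
\|\hat\psi-\psi\|\ge(2\eta)^{-1/2}e^{-16\eta q}
$$

*with probability at least $9/10$ over $G$ and the seed.*

By conditioning on the seed, we may assume that the algorithm is deterministic.

### 5.1. The Unexplored Block.

After $l$ queries, let

$$
\mathcal X=\operatorname{span}\{\xi_1,\dots,\xi_l\},\qquad\mathcal Y=\operatorname{span}\{\bar\zeta_1,\dots,\bar\zeta_l\}.
$$

The answers determine $G$ on $\mathcal X$ and $G^*$ on $\mathcal Y$. Let $\mathcal G_l$ be the affine space of matrices with these restrictions. It is parametrized by the block $G':\mathcal X^\perp\to\mathcal Y^\perp$ of $G$. The *Gaussian measure on $\mathcal G_l$* gives this block independent entries of variance $1/r$.

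**Lemma 5.2** (Conditional Law). *Given the first $l$ answers, $G$ almost surely has a density $|p|^2$ with respect to the Gaussian measure on $\mathcal G_l$. Here $p$ is a holomorphic polynomial whose degree is at most $2l$ along every line with a rank-one direction.*

*Proof.* We use induction on $l$, starting from $p=1$. Fix the first $l$ answers, and hence the next query. If $\det N(G)$ vanishes identically on $\mathcal G_l$, the next answer carries no information.

Otherwise $\Psi:G\mapsto(x,\sigma)$ is a rational map on $\mathcal G_l$. Its fiber over an attained value $(x,\sigma)$ is the part of

$$
\mathcal G_{l+1}=\{G\in\mathcal G_l:\ \Sigma(G)N_2x=\sigma\}
$$

on which $\det N(G)\ne0$. By generic smoothness [10, §III.10], $\Psi$ is a holomorphic submersion into a complex manifold once a proper algebraic subset of $\mathcal G_l$ is removed. That subset has probability zero, and it has measure zero in every fiber that it does not contain. By the coarea formula [8, §3.2], the conditional Lebesgue density on $\mathcal G_{l+1}$ is proportional to the previous Lebesgue density divided by the normal Jacobian $\operatorname{Jac}\Psi(G)$.

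Differentiating $\sigma=\Sigma(G)N_2x$ gives

$$
\Sigma(\dot G)N_2x=\dot\sigma-\Sigma(G)N_2\dot x=:L_G(\dot x,\dot\sigma).
$$

The left side is a linear map $L_0$ of $\dot G$ that is the same at all points of the fiber. Its kernel is the tangent space of the fiber, which is also the kernel of $d\Psi$. Therefore $L_G$ maps the tangent space of the image manifold at $(x,\sigma)$ isomorphically onto the range of $L_0$. Both spaces are fixed along the fiber. In orthonormal bases, $L_0=L_G\,d\Psi$ implies

$$
\operatorname{Jac}L_0=|\det L_G|^2\operatorname{Jac}\Psi(G).
$$

So the new polynomial is a constant multiple of $p(G)\det L_G$. The matrix $L_G$ is affine in $G$, and a rank-one change of $G$ changes it by rank at most two. Hence $\det L_G$ has degree at most two along lines with a rank-one direction. □

### 5.2. A Single Row.

A row of $G$ enters a query twice, through $G$ and through $G^\top$. The next lemma controls the resulting quadratic term.

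**Lemma 5.3.** *Let $g$ be a standard complex Gaussian vector, $V$ a square matrix and $\vartheta\ge1$. Then $|g^\top Vg|\le C\sqrt\vartheta\,\|Vg\|$ with probability at least $1-Ce^{-\vartheta}$.*

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $V$, extended by zeros, and let $k=\lceil16\vartheta\rceil$. Split the singular value decomposition as $V=V_1+V_2$, where $V_1$ contains the first $k$ terms. Let $\Pi$ project orthogonally onto the range of $V_1$. By (2.1), with the stated probability,

$$
|g^\top V_1g|\le\|\Pi\bar g\|\,\|V_1g\|\le C\sqrt\vartheta\,\|Vg\|.
$$

If $s_k=0$, we are done. Otherwise put $w_i=\min(s_i,s_k)^2$ and $\nu^2=\sum_iw_i=ks_k^2+\|V_2\|_F^2$. By (2.1), $|g^\top V_2g|\le C\sqrt\vartheta\,\nu$ with the stated probability.

In the basis of right singular vectors, $\|Vg\|^2\ge\sum_iw_i|g_i|^2$. Chernoff's method and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

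$$
\mathbb P\Big(\sum_iw_i|g_i|^2\le\frac{\nu^2}2\Big)\le\exp\Big(-\frac{\nu^4}{16\sum_iw_i^2}\Big)\le e^{-k/16}\le e^{-\vartheta}.
$$

Outside this event, $\nu\le\sqrt2\,\|Vg\|$. □

**Lemma 5.4.** *Fix a query, a matrix $G_0$, a unit vector $a$, a subspace $\mathcal V\subseteq\mathbb C^r$ and a Hermitian operator $W$ on $\mathcal V$. Let $G=G_0+ah^*$, where $h\in\mathcal V$ has density $|p(\bar h)|^2$ with respect to the Gaussian law of covariance $I/r$, and $\deg p\le2q$. Let $\xi'$ be the orthogonal projection of $\xi$ onto $\mathcal V$. For $1\le\vartheta\le r$, with probability at least $1-C9^qe^{-\vartheta/2}$,*

$$
\Big|h^*Wh-\frac{\operatorname{tr}W}r\Big|\le C\sqrt{\frac\vartheta r}\,\|W\|,\qquad|h^*W\xi'|\le C\sqrt{\frac\vartheta r}\,\|W\|\,\|\xi'\|.
$$

*Proof.* By the Cauchy-Schwarz inequality and (2.2), an event of Gaussian probability $\pi_0$ has probability at most $9^q\sqrt{\pi_0}$ under the given law. It therefore suffices to treat Gaussian $h$, with failure probability $Ce^{-\vartheta}$. The first bound then follows from (2.1).

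For the second bound, put $g=\bar h$. We may assume that $N(G)$ is invertible, since $\xi=0$ otherwise. Then $\dim\ker N(G_0)\le2$, and the query equation reads

$$
N(G_0)x=f-(g^\top\xi)\,N_1\binom a0-(a^\top\zeta)\,N_1\binom0g.
$$

Applying the pseudoinverse of $N(G_0)$ shows that $\xi'=\xi_0+\varsigma Vg$. Here $\varsigma$ is a scalar, $\xi_0$ lies in a subspace $\mathcal V_0\subseteq\mathcal V$ of dimension at most four, and neither $\mathcal V_0$ nor the matrix $V$ depends on $g$. By changing $\xi_0$, we may take the range of $V$ orthogonal to $\mathcal V_0$.

By (2.1), the projection of $Wh$ onto $\mathcal V_0$ has norm at most $C\sqrt{\vartheta/r}\,\|W\|$. By Lemma 5.3, $|g^\top WVg|\le C\sqrt{\vartheta/r}\,\|W\|\,\|Vg\|$. The claim follows because $\|\xi_0\|+\|\varsigma Vg\|\le\sqrt2\,\|\xi'\|$. □

The query model is invariant under $G\mapsto G^\top$, which exchanges $\xi$ and $\zeta$. So Lemma 5.4 also has a version for columns.

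### 5.3. Proof of Theorem 5.1.

We may assume that there are exactly $q-1$ queries. Append a last one with $N_0=N_2=I$ and $N_1=0$, chosen so that $(\bar\zeta,\xi)=\hat\psi$. After $l$ queries, let $\mathcal Z_l=\mathcal Y\oplus\mathcal X$ and $d_l=\operatorname{dist}(\psi,\mathcal Z_l)$. Since $\hat\psi\in\mathcal Z_q$, it suffices to bound $d_q$ from below.

Fix $l<q$. Let $\Pi$ project orthogonally onto $\mathcal Z_l^\perp$, and let $H'$ be formed from $G'$ as $H$ is formed from $G$. Projecting the equation for $\psi$ gives

$$
\Pi\psi=(H'-\imath\eta)^{-1}b_\star,\qquad b_\star=\Pi\big(e-H(I-\Pi)\psi\big).\tag{5.1}
$$

The vector $b_\star$ lies in $\mathcal B=\Pi(\operatorname{span}\{e\}+H\mathcal Z_l)$. This space is determined by the first $l$ answers. It splits as $\mathcal B_1\oplus\mathcal B_2$, where $\mathcal B_1\subseteq\mathcal Y^\perp$ and $\mathcal B_2\subseteq\mathcal X^\perp$ have dimension at most $q$.

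*Step 1: The good event.* For each $l$ we apply Lemma 5.4, or its column version, a bounded number of times to each vector of an orthonormal basis, and of a $1/4$-net of the unit sphere, of $\mathcal B_1$ and $\mathcal B_2$. For $l=0$ we also apply it to the $r$ coordinate columns. In each application we condition on all of $G$ except part of one row or column of $G'$. Lemma 5.2 supplies the required density, because a polynomial of degree at most $2q$ along every line has total degree at most $2q$.

The nets can be chosen with at most $81^q$ points [21, Ch. 4]. Take $\vartheta=C(q+\ln r)$ with $C$ large. With probability at least $9/10$, all these applications succeed and $\|G\|\le3$. We work on this event.

For a block $\Gamma$ of $G$, put $W_\Gamma=\eta(\Gamma^*\Gamma+\eta^2)^{-1}$, so that $\|W_\Gamma\|\le1/\eta$. Let $\mu=r^{-1}\operatorname{tr}W_G$. In suitable orthonormal bases, each block used below omits at most $q$ rows and $q$ columns. By interlacing of singular values, $r^{-1}\operatorname{tr}W_\Gamma$ and $r^{-1}\operatorname{tr}W_{\Gamma^*}$ differ from $\mu$ by at most $3q/(\eta r)$. For these choices of $W$, Lemma 5.4 therefore gives

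$$
|h^*Wh-\mu|\le\delta,\qquad|h^*W\xi'|\le\delta\|\xi'\|,\qquad\delta:=\frac C\eta\sqrt{\frac\vartheta r}+\frac{3q}{\eta r}.\tag{5.2}
$$

If $C_0$ is large enough, then $\vartheta\le r$ and $\delta\le1/(100\sqrt q)$.

*Step 2: The unexplored part of the solution is large.* Let $v\in\mathcal X^\perp$ be a unit vector, let $g=G'v$, and let $\Gamma$ be the restriction of $G'$ to $\mathcal X^\perp\cap v^\perp$. Block inversion gives

$$
W_{G'}v=\omega_v\big(v-\eta^{-1}W_\Gamma\Gamma^*g\big),\qquad\omega_v=v^*W_{G'}v=\frac1{\eta+g^*W_{\Gamma^*}g}.\tag{5.3}
$$

For the vectors selected in Step 1, the column version of (5.2) yields $|1/\omega_v-\mu|\le0.02$.

When $l=0$, the number $\mu$ is the mean of $\omega_v$ over the coordinate vectors. Thus $|1/\mu-\mu|\le0.02$, and so $|\mu-1|\le0.02$. It follows that $|\omega_v-1|\le0.05$ for every $l$ and every selected $v$.

The norm of a Hermitian form is at most twice its maximal modulus on a $1/4$-net. Hence $v^*W_{G'}v\ge0.9\|v\|^2$ on $\mathcal B_2$. By symmetry, the same bound holds for $W_{G'^*}$ on $\mathcal B_1$. For all $b=(b_1,b_2)\in\mathcal B$ we conclude that

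$$
\|(H'-\imath\eta)^{-1}b\|^2=\frac{b_1^*W_{G'^*}b_1+b_2^*W_{G'}b_2}\eta\ge\frac{\|b\|^2}{2\eta}.\tag{5.4}
$$

*Step 3: The next query finds little of it.* Let $\xi'$ be the projection of $\xi_{l+1}$ onto $\mathcal X^\perp$. Consider a block $\Gamma$ with target space $\mathcal Y^\perp$ and a unit vector $a\in\mathcal Y^\perp$. Put $h=\Gamma^*a$, and let $\Gamma_-$ be $\Gamma$ with the row $a^*\Gamma$ removed. The Sherman-Morrison formula gives

$$
\eta^{-1}W_\Gamma\Gamma^*a=\frac{W_{\Gamma_-}h}{\eta+h^*W_{\Gamma_-}h}.
$$

If $a$ is determined before $h$ is revealed, (5.2) applies. The denominator is then at least $1/2$, and

$$
|\xi'^*\eta^{-1}W_\Gamma\Gamma^*a|\le2\delta\|\xi'\|.\tag{5.5}
$$

We use (5.5) in two situations. In the first, $\Gamma=G'$ and $a$ is a basis vector of $\mathcal B_1$. In the second, $\Gamma$ and $g$ are as in (5.3) for a basis vector $v$ of $\mathcal B_2$, and $a=g/\|g\|$. In that situation we condition first on the column $g$, which is not part of $\Gamma$, and then on $\Gamma_-$.

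The second block of $(H'-\imath\eta)^{-1}b$ equals

$$
\eta^{-1}W_{G'}G'^*b_1+\imath W_{G'}b_2.
$$

Expand $b_1$ and $b_2$ in the orthonormal bases, and use (5.3), (5.5) and $\|g\|\le3$. The inner product of this block with $\xi'$ has modulus at most

$$
\Big(2\delta\sqrt q\,\|b_1\|+1.05\,(1+6\delta\sqrt q)\|b_2\|\Big)\|\xi'\|\le2\|b\|\,\|\xi'\|.\tag{5.6}
$$

Transposing $G$ and conjugating gives the same bound for the first block and the projection $\zeta'$ of $\bar\zeta_{l+1}$ onto $\mathcal Y^\perp$. This operation only changes the sign of $\imath$ in the formula above. Both bounds hold for all $b\in\mathcal B$, and in particular for $b_\star$.

*Step 4: Conclusion.* The space $\mathcal Z_{l+1}$ is the orthogonal sum of $\mathcal Z_l$ and the spans of $(\zeta',0)$ and $(0,\xi')$. By (5.1), (5.6) and (5.4),

$$
d_l^2-d_{l+1}^2\le8\|b_\star\|^2\le16\eta\,d_l^2.
$$

Also $d_0^2\ge1/(2\eta)$ by (5.4). Since $1-16\eta\ge e^{-32\eta}$, we obtain $d_q^2\ge(2\eta)^{-1}e^{-32\eta q}$. □

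## 6. Lower Bounds for Optimal Control.

### 6.1. Perturbations of a Known Operator.

Let $\mathbf K_0$ be complex symmetric, and let $\mathbf X$ be real symmetric and positive semidefinite. Assume that

$$
\mathcal K[\mathbf K_0,\mathbf X]:=\{\mathbf K_0+\mathbf X^{1/2}\mathbf J\mathbf X^{1/2}:\ \mathbf J=\mathbf J^\top,\ \|\mathbf J\|\le1\}\subseteq\mathcal K(s).
$$

For $f\in L^2(E)$, let $\mathbf u_f$ solve $\mathbf K_0\mathbf u_f=(\int_Ef\varphi_i)_i$. Define

$$
\rho_j(E,E')=\sup_{\substack{\mathcal F\subset L^2(E)\\ \dim\mathcal F=j}}\ \inf_{0\ne f\in\mathcal F}\ \frac{\mathbf u_f^*\mathbf X\mathbf u_f}{t\|\mathbf u_f\|_{E'}^2+t^{-1}\|f\|_E^2}.\tag{6.1}
$$

This number is large when $j$ independent sources in $E$ produce fields that are weak in $E'$ but strong where the operator is unknown.

**Proposition 6.1.** *There is an absolute constant $C_1$ with the following property. Let $600\le\lambda\le\tau$ and $0<\varepsilon\le\tau^{-2}$. Suppose that $\rho_j(\Omega_z,\Omega_w)\,\rho_j(\Omega_w,\Omega_z)\ge\lambda^2$ for some $j\ge C_1(\lambda\ln(1/\varepsilon))^4$. Then*

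$$
\mathcal N(\mathcal K[\mathbf K_0,\mathbf X],\varepsilon)\ge\big\lfloor\lambda\ln(1/\varepsilon)/384\big\rfloor.
$$

*Proof.* Denote the right side by $q$, and put $\eta=6/\lambda$ and $r=\lfloor j/9\rfloor$. For large $C_1$, these numbers satisfy the hypotheses of Theorem 5.1. We embed the model problem exactly in (3.1).

*Step 1: Scaling.* Choose real orthonormal bases for the restrictions of $U_m$ to $\Omega_z$ and to $\Omega_w$, and take $w$ in the second space. Let $\mathbf y$, $\mathbf d$ and $\mathbf O\mathbf u$ be the coordinates of $z/\sqrt t$, $\sqrt t\,w$ and $\sqrt t\,u|_{\Omega_w}$. The constraint becomes $\mathbf K\mathbf u=\mathbf F\mathbf y$. The matrices $\mathbf F$ and $\mathbf O$ are real, with $\mathbf F\mathbf F^\top=t\mathbf M_{\Omega_z}$ and $\mathbf O^\top\mathbf O=t\mathbf M_{\Omega_w}$.

With $\mathbf T=\mathbf O\mathbf K^{-1}\mathbf F$, problem (3.1) minimizes $\|\mathbf T\mathbf y-\mathbf d\|^2+\|\mathbf y\|^2$. Its solution satisfies

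$$
\chi:=\binom{\imath(\mathbf d-\mathbf O\mathbf u)}{\mathbf y}=(\mathcal H-\imath)^{-1}\binom{\mathbf d}0,\qquad\mathcal H=\begin{pmatrix}0&\mathbf T\\ \mathbf T^*&0\end{pmatrix}.
$$

An $\varepsilon$-accurate output provides a vector $\hat\chi$ with $\|\hat\chi-\chi\|\le\varepsilon\|\mathbf d\|$.

Let $\mathbf T_0$ and $\mathcal H_0$ correspond to $\mathbf K_0$. Stability gives $\|\mathbf T_0\|\le\tau$. Put

$$
\mathcal R=(\mathcal H_0-\imath)^{-1},\quad\mathbf U=\binom{\mathbf O\mathbf K_0^{-1}\mathbf X^{1/2}}0,\quad\mathbf V=\binom0{\mathbf F^*\mathbf K_0^{-*}\mathbf X^{1/2}},\quad\mathbf Y=\mathbf X^{1/2}\mathbf K_0^{-1}\mathbf X^{1/2}.
$$

The diagonal blocks of $\mathcal R$ are $\imath(I+\mathbf T_0\mathbf T_0^*)^{-1}$ and $\imath(I+\mathbf T_0^*\mathbf T_0)^{-1}$. Its off-diagonal blocks are adjoint to each other.

In (6.1), projecting $f$ onto the discrete space leaves $\mathbf u_f$ unchanged and cannot decrease the quotient. For $(E,E')=(\Omega_z,\Omega_w)$ the quotient then reads

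$$
\frac{\|\mathbf X^{1/2}\mathbf K_0^{-1}\mathbf F\mathbf y\|^2}{\|\mathbf T_0\mathbf y\|^2+\|\mathbf y\|^2}.
$$

So $\rho_j(\Omega_z,\Omega_w)$ is the $j$th largest eigenvalue of $-\imath\mathbf V^*\mathcal R\mathbf V$. Using $\mathbf K_0^*=\overline{\mathbf K_0}$, we find in the same way that $\rho_j(\Omega_w,\Omega_z)$ is the $j$th largest eigenvalue of $-\imath\mathbf U^*\mathcal R\mathbf U$. Hence there are $\lambda_1,\lambda_2>0$ with $\lambda_1\lambda_2=\lambda^2$, and $j$-dimensional spaces $\mathcal E_1,\mathcal E_2\subseteq\mathbb C^m$, such that, as quadratic forms,

$$
-\imath\mathbf U^*\mathcal R\mathbf U\succeq\lambda_1I\ \text{ on }\mathcal E_1,\qquad-\imath\mathbf V^*\mathcal R\mathbf V\succeq\lambda_2I\ \text{ on }\mathcal E_2.\tag{6.2}
$$

*Step 2: Removing unwanted couplings.* Any complex space of dimension at least $5r$ has an $r$-dimensional subspace on which two given bilinear forms vanish identically. Indeed, suppose that $i<r$ basis vectors have been chosen. The next one must be orthogonal to them, and must pair with them to zero in both orders under both forms. These $5i$ linear conditions leave at least three dimensions. There, two homogeneous quadratic equations have a common nonzero solution.

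We can therefore choose $\mathbf P_2\in\mathbb C^{m\times r}$, with independent columns in $\mathcal E_2$, such that

$$
\mathbf P_2^\top\overline{\mathbf Y}\mathbf P_2=0,\qquad\mathbf P_2^\top\mathbf U^*\mathcal R\mathbf V\mathbf P_2=0.
$$

The equations

$$
\mathbf P_2^*\mathbf Y\mathbf P_1=\mathbf P_2^*\mathbf V^*\mathcal R\mathbf U\mathbf P_1=\mathbf P_2^\top\mathbf U^*\mathcal R\mathbf U\mathbf P_1=\mathbf P_1^\top\mathbf V^*\mathcal R\mathbf V\mathbf P_2=0
$$

impose $4r$ linear conditions on each column of a matrix $\mathbf P_1\in\mathbb C^{m\times r}$. Since $j-4r\ge5r$, we can choose $\mathbf P_1$, with independent columns in $\mathcal E_1$, so that they hold together with

$$
\mathbf P_1^\top\mathbf Y\mathbf P_1=0,\qquad\mathbf P_1^\top\mathbf V^*\mathcal R\mathbf U\mathbf P_1=0.
$$

All these conditions depend only on the ranges of $\mathbf P_1$ and $\mathbf P_2$. We may thus normalize $\mathbf P_1^*\mathbf U^*\mathcal R\mathbf U\mathbf P_1=\imath\lambda_1I$ and $\mathbf P_2^*\mathbf V^*\mathcal R\mathbf V\mathbf P_2=\imath\lambda_2I$. By (6.2), $\|\mathbf P_1\|,\|\mathbf P_2\|\le1$. With

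$$
\Phi=\big[\lambda_1^{-1/2}\mathbf U\mathbf P_1,\ \lambda_2^{-1/2}\mathbf V\mathbf P_2\big],\qquad\tilde\Phi=\big[\mathbf U\overline{\mathbf P_2},\ \mathbf V\overline{\mathbf P_1}\big],
$$

the conditions that involve $\mathcal R$ say that

$$
\Phi^*\mathcal R\Phi=\imath I,\qquad\tilde\Phi^*\mathcal R\Phi=0.\tag{6.3}
$$

*Step 3: The hard instance.* For the Gaussian matrix $G$ of Section 5, set

$$
\mathbf J=-\tfrac16\big(\mathbf P_1G\mathbf P_2^*+\overline{\mathbf P_2}G^\top\mathbf P_1^\top\big),\qquad\mathbf K=\mathbf K_0+\mathbf X^{1/2}\mathbf J\mathbf X^{1/2}.
$$

Then $\mathbf K\in\mathcal K[\mathbf K_0,\mathbf X]$ whenever $\|G\|\le3$. Moreover,

$$
\mathbf J=-\tfrac16[\mathbf P_1,\overline{\mathbf P_2}]\,\Sigma(G)\,[\overline{\mathbf P_2},\mathbf P_1]^\top,
$$

so every call to $\mathbf K$ can be answered by one query to $G$.

The conditions that involve $\mathbf Y$ give $\mathbf J\mathbf Y\mathbf J=0$. Therefore $\mathbf K^{-1}=\mathbf K_0^{-1}-\mathbf K_0^{-1}\mathbf X^{1/2}\mathbf J\mathbf X^{1/2}\mathbf K_0^{-1}$, and

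$$
\mathcal H=\mathcal H_0-\mathbf U\mathbf J\mathbf V^*-\mathbf V\mathbf J^*\mathbf U^*=\mathcal H_0+\eta^{-1}\Phi H\Phi^*+\tilde\Phi\tilde H\tilde\Phi^*
$$

for some matrix $\tilde H$.

Put $\Theta=\mathcal R\Phi$. From (6.3) and $\mathcal R-\mathcal R^*=2\imath\mathcal R^*\mathcal R$ we obtain

$$
\Theta^*\Theta=I,\qquad(\mathcal H-\imath)\Theta=\imath\eta^{-1}\Phi(H-\imath\eta).
$$

Choose the data by $(\mathbf d,0)=\Phi e$, which does not depend on $G$. Then $\chi=-\imath\eta\,\Theta\psi$. By (6.3), $\mathbf d^*(I+\mathbf T_0\mathbf T_0^*)^{-1}\mathbf d=1$, so $\|\mathbf d\|\le\sqrt2\,\tau$.

*Step 4: Counting calls.* Suppose that a method with fewer than $q$ calls is $\varepsilon$-accurate with probability at least $1/2$ on the class. Since $\|G\|\le3$ with probability at least $9/10$, the method succeeds on our random instance with probability at least $9/20$. When it succeeds, $\hat\psi=\imath\eta^{-1}\Theta^*\hat\chi$ satisfies

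$$
\eta\|\hat\psi-\psi\|\le\sqrt2\,\tau\varepsilon.
$$

On the other hand, Theorem 5.1 gives, with probability at least $9/10$,

$$
\eta\|\hat\psi-\psi\|\ge\sqrt{3/\lambda}\;e^{-96q/\lambda}\ge\sqrt{3/\tau}\;\varepsilon^{1/4}\ge\sqrt3\,\tau\varepsilon.
$$

The last step uses $\varepsilon\le\tau^{-2}$. The two events are disjoint and their probabilities add up to more than one, a contradiction. □

### 6.2. Proof of Theorem 3.3(ii).

Take $\mathbf X=s\mathbf M+t\mathbf M_{\Omega_z\cap\Omega_w}$ and $\mathbf K_0=-2\imath\mathbf X$. Every member of $\mathcal K[\mathbf K_0,\mathbf X]$ has $\mathbf B\succeq\mathbf X\succeq s\mathbf M$, and so belongs to $\mathcal K(s)$.

Let $u$ be a combination of basis functions supported in $E_z$. If $E_z=\Omega_z\setminus\Omega_w$, then $\mathbf u=\mathbf u_f$ for $f=-2\imath su$, and the quotient in (6.1) equals $\tau/4$. Otherwise $E_z=\Omega_z\subseteq\Omega_w$. Then $\mathbf u=\mathbf u_f$ for $f=-2\imath(s+t)u$, and the quotient is

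$$
\frac{s+t}{t+4(s+t)^2/t}\ge\frac1{17}.
$$

Thus $\rho_j(\Omega_z,\Omega_w)\ge\tau_z/17$ for all $j$ up to the number of these basis functions. In the same way, $\rho_j(\Omega_w,\Omega_z)\ge\tau_w/17$. Since $\Lambda\ge\sqrt\tau$ is large, Proposition 6.1 applies with $\lambda=\Lambda/17$. □

### 6.3. Proof of Theorem 3.5.

The upper bound follows from Theorem 3.3(i). For the lower bound, take $\mathbf K_0=\mathbf K_\kappa$ and $\mathbf X=\frac\kappa2\mathbf M_{\Omega_0}$, and note that $t=\kappa\tau/2$. Constants may now depend on the geometry.

Let $(E,E')$ be either ordering of the two regions, and let $j=\lceil C_1(\tau\ln(1/\varepsilon))^4\rceil$. We show that

$$
\rho_j(E,E')\ge c\tau\ \text{ if }E\not\subseteq E',\qquad\rho_j(E,E')\ge c\ \text{ if }E\subseteq E'.\tag{6.4}
$$

We may take $c\le1$. Proposition 6.1 with $\lambda=c\Lambda$ then completes the proof.

Because of the damping, the sesquilinear form of (3.3) is coercive in modulus on $H^1(\Omega)$, with a constant that depends on $\kappa$. By Céa's lemma, the Galerkin solutions converge uniformly on the unit ball of any finite-dimensional space of sources. It therefore suffices to bound the quotient in (6.1) for the exact solutions $u_f$. We also note that the solution $v$ with an interior source $f$ and an impedance source $g$ satisfies

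$$
\kappa\|v\|_\Omega\le\|f\|_\Omega+\|g\|_{\partial\Omega}.\tag{6.5}
$$

This follows by testing with $v$ and taking imaginary parts.

*Case (a).* Fix a smooth function $\phi$ with $\|\phi\|_\Omega=1$ and compact support in $(\Omega_0\cap E)\setminus\overline{E'}$. For a fixed separation $L$ and large $\kappa$, the sphere of radius $\kappa$ contains at least $c(\kappa/L)^{d-1}$ points at mutual distance at least $L$. By hypothesis we can take $j$ of them, say $k_1,\dots,k_j$. For $a\in\mathbb C^j$, put

$$
v=\phi\sum_la_le^{\imath k_l\cdot x},\qquad f=-\sum_la_l\big(\Delta\phi+2\imath k_l\cdot\nabla\phi+\imath\kappa\phi\big)e^{\imath k_l\cdot x}.
$$

Then $f$ is supported in $E$, and $u_f=v$ vanishes on $E'$.

Let $\tilde\phi$ be $\phi$, $\Delta\phi$ or a first derivative of $\phi$. The entries of the Gram matrix of the functions $\tilde\phi e^{\imath k_l\cdot x}$ are values of the Fourier transform of $|\tilde\phi|^2$ at the differences $k_l-k_{l'}$. This transform decays faster than any power, so the off-diagonal absolute row sums are $O(1/L)$. Fixing $L$ large gives $\|v\|_{\Omega_0}^2\ge\frac12\|a\|^2$ and $\|f\|_E\le C\kappa\|a\|$. The quotient is therefore at least $ct/\kappa$, which proves (6.4).

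*Case (b).* Write $x=(x_1,x')$ in the coordinates of the tube from $E$ past $E'$. Let $\phi(x')$ range over the span of $j$ disjointly supported translates, inside $\omega$, of a smooth bump of width proportional to $1/j$. Normalize $\|\phi\|_\omega=1$. Then $\|\Delta_{x'}\phi\|_\omega\le Cj^2$.

Let $\tilde\kappa$ be the principal square root of $\kappa^2+\imath\kappa$. It satisfies $|\tilde\kappa-\kappa|\le1/2$ and $\operatorname{Im}\tilde\kappa>0$. Put $\theta=1/\tau$ if $E\subseteq E'$, and $\theta=\ell_1/2$ otherwise. Let $\varrho(x_1)$ rise smoothly from $0$ to $1$ on $[\ell_1-\theta,\ell_1]$, with $|\varrho'|\le C/\theta$ and $|\varrho''|\le C/\theta^2$. Define, on the tube and extended by zero,

$$
v=\varrho\,\phi\,e^{\imath\tilde\kappa x_1},\qquad f=-(\varrho''+2\imath\tilde\kappa\varrho')\,\phi\,e^{\imath\tilde\kappa x_1}.
$$

These sources span a $j$-dimensional subspace of $L^2(E)$. Since $\kappa\theta\ge1$, we have $\|f\|_E^2\le C\kappa^2/\theta$.

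The difference $v-u_f$ has the interior source $-\varrho\,(\Delta_{x'}\phi)\,e^{\imath\tilde\kappa x_1}$ and the impedance source $\imath(\tilde\kappa-\kappa)v$ on $\{\ell\}\times\omega$. By (6.5) and the hypothesis on $\kappa$,

$$
\|v-u_f\|_\Omega\le Cj^2/\kappa\le1/\tau.
$$

Since $\|v\|_{\Omega_0}\ge c$ and $\tau$ is large, the numerator in (6.1) is at least $c\kappa$.

If $E\not\subseteq E'$, then $v=0$ on $E'$, and the denominator is at most $t/\tau^2+C\kappa^2/t\le C\kappa/\tau$. If $E\subseteq E'$, then $\|v\|_{E'}^2\le\theta=1/\tau$, and the denominator is at most $4t/\tau+C\kappa^2\tau/t\le C\kappa$. This proves (6.4). □

## 7. Conclusions.

For black-box methods on stable, passive, complex symmetric operators, the relative position of the control and observation regions decides the worst-case cost of optimal control. Equal regions allow a number of solves that is independent of $\beta$. For small $\beta$, tolerances $\varepsilon\le\tau^{-2}$ and fine meshes, the optimal number of solves per digit of accuracy grows like $\beta^{-1/4}$ for strictly nested regions and like $\beta^{-1/2}$ for non-nested ones. One block diagonal preconditioner achieves all three upper bounds. Neither arbitrary shifts nor adaptivity nor randomization improves the last two. A solver that is robust in $\beta$ for unequal regions must therefore use more about the state operator than symmetry, passivity and stability, for example its locality, or it must use operations other than solves with the state block.
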